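# CERTIFYING RETAINED DIRECTIONS: LOSS RESPONSES AT EVERY ORDER AND EVERY GAIN

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss gap between a full and a subspace-restricted gradient run can reveal what the subspace omits. Known containment tests cover response orders five and seven, for gain slopes in $[0,1]$. We give tests at every order and for every real slope. Under the hypothesis of the known response law, all responses vanish at order $2j+1$ exactly when a reachable space $K_{j+1}$ is retained. Finitely many loss gaps along the single schedule $1,1/2,1/3,\dots$ decide this. So do finitely many runs of at most $j+1$ steps, and that length is optimal. Through order nine, only the initial gradient must be assumed retained. At every higher order, no equivalence with a containment holds under that assumption alone. The reachable space equals the span of the derivative words in the known cases, but it can be smaller at order nine. If updates may reuse earlier gradients, one execution certifies the whole word span up to any prescribed order.

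## 1 Introduction

Restricting an adaptation to a subspace saves parameters and discards directions. An auditor may try to detect the discarded directions by running the full and restricted updates and comparing their losses. For a small step budget $B$, each power of $B$ in this loss response carries information about a further layer of derivatives. The difficulty is cancellation. The leading response can be an indefinite quadratic form in the omitted vectors, so it can vanish when they do not.

Anonymous (2026, Theorem 1) computes this form at every order. The derivatives of the loss generate spaces $E_1\subseteq E_2\subseteq\cdots$. If $E_j$ is retained, the response starts at order $B^{2j+1}$ and its coefficient is affine in the slope $\vartheta$ of the gradient normalization. The same theorem gives converses for $j=2,3$ and $0\le\vartheta\le1$. In each case, two designed step profiles certify that $E_{j+1}$ is retained. These converses rest on explicit positive-definite combinations of small matrices.

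We determine what the responses certify for every $j$ and every $\vartheta$. The answer is a space $K_{j+1}\subseteq E_{j+1}$, generated by the gradients that step schedules can reach. The two spaces coincide for $j\le3$. Our argument needs no positive-definite combination. It finds the shortest run that sees an omitted gradient and extracts a squared norm from the next step. The gain does not affect that term.

We then establish the limits of such tests. Some directions in $E_5$ are invisible to every schedule. From order eleven onward, enlarging the retained space can make a vanishing response nonzero. Both obstructions disappear when an update may combine earlier gradients.

## 2 Related work

Low-rank adapters and projected gradients motivate the restriction (Hu et al., 2022; Zhao et al., 2024). The closest work is Anonymous (2026). The paired programs, the spaces $E_k$, the gain-affine response law and the first two converses are due to that paper. We need the law for $C^1$ gains and for updates with memory, so Appendix A derives it in that generality. The derivation uses graded dilations, as in nilpotent approximation of control systems (Hermes, 1991). It does not reproduce the earlier explicit remainder modulus.

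Rooted trees index the derivatives of composed updates. Butcher (1972) developed their algebra and showed that Runge–Kutta methods realize arbitrary values on finitely many trees. For plain gradient steps, the tree coefficients are the quasisymmetric functions studied by Zhao (2004) and Hoffman (2008). Linear relations among these coefficients are implicit in that work. We show how the relations limit loss observations. Our construction with memory uses Butcher's realization theorem. It also moves the root of a tree along its edges, as in the order theory of symplectic methods (Sanz-Serna & Abia, 1991).

Finite tests require interpolation sets. We use the simplex lattice (Chung & Yao, 1977) and multiple harmonic sums. Independence of these sums as sequences is known (Ablinger & Schneider, 2015), and Hirose et al. (2026) prove independence of finite sequences through a determinant formula. We claim no novelty for either interpolation lemma. Our elimination by run length resembles facial reduction in conic optimization (Borwein & Wolkowicz, 1981).

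## 3 Background and the containment problem

We use the setting of Anonymous (2026). The starting point is translated to $0\in\mathbb R^d$. The loss has $\nabla F(0)=-\mu v$ with $\mu>0$ and $\|v\|=1$. Put $G=-\nabla F/\mu$. Let $W$ be an orthogonal projector and $P=I-W$. A space is *retained* if it lies in $\operatorname{ran}W$. We assume $Wv=v$ throughout.

A *gain* is a function $\phi$ that is $C^1$ near $1$ and satisfies $\phi(1)=1$. Its slope is $\vartheta=-2\phi'(1)$. The gains $1$, $s^{-1/2}$ and $s^{-1}$ have slopes $0$, $1$ and $2$. A *profile* $\alpha=(\alpha_0,\dots,\alpha_{N-1})$ has positive entries with sum one. From $u_0=\bar u_0=0$, the two programs are

$$
\begin{aligned}
u_{t+1}&=u_t+B\alpha_t\,\phi(\|G(u_t)\|^2)\,G(u_t),\\
\bar u_{t+1}&=\bar u_t+B\alpha_t\,\phi(\|WG(\bar u_t)\|^2)\,WG(\bar u_t).
\end{aligned}\tag{1}
$$

Their *response* is $\Delta_\alpha(B)=F(\bar u_N)-F(u_N)$. All orders refer to $B\downarrow0$. Rescaling $\alpha$ only rescales $B$, so individual profiles may be written without normalization.

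Let $\bullet$ be the rooted tree with one vertex. The tree $[\tau_1,\dots,\tau_n]$ has branches $\tau_i$ at its root, and $|\tau|$ counts vertices. The *derivative words* and their spans are

$$
w_\bullet=v,\qquad w_{[\tau_1,\dots,\tau_n]}=D^nG(0)[w_{\tau_1},\dots,w_{\tau_n}],\qquad E_k=\operatorname{span}\{w_\tau:|\tau|\le k\}.
$$

Up to signs, these are the words of Anonymous (2026). By multilinearity,

$$
D^nG(0)[E_{k_1},\dots,E_{k_n}]\subseteq E_{1+k_1+\dots+k_n}.\tag{2}
$$

Write $Q,T,U$ for the first three derivatives of $G$ at zero.

An example shows why the known converses cannot continue unchanged. For $s,a\in\mathbb R$ and $x,y\in\mathbb R^3$, set $\beta=\|x\|^2-\|y\|^2$ and

$$
O(s)=\begin{pmatrix}1-s^2&-2s&0\\2s&1-s^2&0\\0&0&1+s^2\end{pmatrix},\qquad
F=-s-\langle x,O(s)y\rangle-a\beta+\frac\kappa2\|(s,x,y,a)\|^2.\tag{3}
$$

Start at $(0,e_3,e_1,0)$ and omit the coordinate $a$. The matrix $O(s)/(1+s^2)$ is orthogonal. At a state with $a=0$, a gradient step of any size $h$ therefore gives

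$$
\begin{gathered}
x^+=(1-h\kappa)x+hOy,\qquad y^+=(1-h\kappa)y+hO^\top x,\qquad a^+=h\beta,\\
\beta^+=\{(1-h\kappa)^2-h^2(1+s^2)^2\}\,\beta.
\end{gathered}\tag{4}
$$

Thus $a=\beta=0$ at every step, and the two programs coincide. This is an exact discrete version of factor balance under gradient flow (Du et al., 2018). Yet the word $T[Qv,Qv]\in E_5$ has a nonzero $a$-component, as Appendix C verifies.

## 4 Response structure at every order

The example suggests testing only the directions that gradient steps can produce. Let $\Phi(h_1,\dots,h_m)$ be the state reached from zero by the steps $x\mapsto x+h_iG(x)$. A *composition* $I=(i_1,\dots,i_m)$ is a list of positive integers, with size $|I|=\sum_l i_l$. Define $g_\emptyset=v$ and

$$
g_I=[h_1^{i_1}\cdots h_m^{i_m}]\,G(\Phi(h_1,\dots,h_m)),\qquad K_k=\operatorname{span}\{g_I:|I|<k\}.\tag{5}
$$

The brackets denote a Taylor coefficient. The *reachable space* $K_k$ depends only on the first $k$ derivatives of $F$ at zero. It has $2^{k-1}$ generators, whereas $E_k$ has $1,2,4,8,17,37,\dots$ generators.

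We use two observation designs. The first consists of the harmonic prefixes $H_N=(1,\frac12,\dots,\frac1N)$. At a given $B$, their responses are the successive loss gaps of one pair of runs. The second is the set $\mathcal A_j$ of profiles with at most $j+1$ steps whose entries are multiples of $1/(2j+1)$. It has at most $4^j$ members. Neither design depends on the loss, the dimension or the gain.

**Theorem 1** (Containment at every order and every gain)**.** *Fix $j\ge1$, a loss $F\in C^{j+1}$ and a gain of any slope. If $j\ge5$, assume that $E_j$ is retained. The following are equivalent.*

1. *$K_{j+1}$ is retained.*
2. *$\sup_{N,\alpha}|\Delta_\alpha(B)|=o(B^{2j+1})$, where the supremum runs over all profiles.*
3. *$\Delta_{H_N}(B)=o(B^{2j+1})$ for $1\le N<2^{2j+1}$.*
4. *$\Delta_\alpha(B)=o(B^{2j+1})$ for every $\alpha\in\mathcal A_j$.*

*Moreover $K_k\subseteq E_k$, with equality for $k\le4$.*

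The hypothesis for $j\ge5$ is the one under which the earlier response law is stated. The table compares the converses.

| Response order | Anonymous (2026) | Theorem 1 |
|---|---|---|
| $B^5$ | $E_3$, for $0\le\vartheta\le1$ | $E_3$, for every $\vartheta$ |
| $B^7$ | $E_4$, for $0\le\vartheta\le1$ | $E_4$, for every $\vartheta$ |
| $B^9$ | none | $K_5$, for every $\vartheta$ |
| $B^{2j+1}$, $j\ge5$ | none | $K_{j+1}$ given $E_j$, for every $\vartheta$ |

The proof compares two polynomials in the step sizes. The omitted gradient after $m$ steps has a leading coefficient $\rho_m$, and the response has a leading coefficient $R$. Take the smallest $m$ with $\rho_m\not\equiv0$. No earlier step then contributes to $R$, and

$$
R(h,s,t)=t\Big\langle\rho_m(h,s),\ \rho_{m+1}(h,s,t)-\frac\vartheta2\rho_m(h,s)\Big\rangle,\qquad h\in\mathbb R^{m-1}.\tag{6}
$$

If $\rho_m(h,s)$ begins with the term $cs^k$, the coefficient of $s^kt^{k+1}$ in (6) is $\|c\|^2$ for every $\vartheta$. Hence $R\not\equiv0$, and either design detects this. Appendix B gives the full proof.

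These general designs use more loss readings than the two-profile designs of Anonymous (2026). At order five, the count can instead be reduced to one.

**Proposition 1** (One profile at order five)**.** *Let $F\in C^3$, $\vartheta\le6$ and $\alpha=(1,1,8,40)/50$. Then $\Delta_\alpha(B)=o(B^5)$ if and only if $E_3$ is retained.*

The harmonic schedule also certifies every reachable space without a hypothesis on $E_j$. It then needs a higher order of vanishing.

**Proposition 2** (Certification without prior containment)**.** *Let $F$ and $\phi$ be smooth, with $\vartheta\ne2$. Put $n=j2^j+1$. If $\Delta_{H_N}(B)=o(B^n)$ for $1\le N<2^n$, then $K_{j+1}$ is retained. All harmonic responses vanish to infinite order if and only if every $K_k$ is retained.*

## 5 Hidden directions and sharpness

Theorem 1 replaces the word space, keeps a hypothesis for $j\ge5$, and uses runs of $j+1$ steps. Each feature is necessary.

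**Theorem 2** (Limits of profile observations)**.**

*(a) There are a quartic loss on $\mathbb R^8$, strongly convex near the starting point, and a retained hyperplane that does not contain $E_5$, such that the programs (1) coincide for every profile, gain and budget at which they are defined.*

*(b) For every $j\ge5$, there are a polynomial loss and projectors with $K_{j+1}\subseteq\operatorname{ran}W_0\subset\operatorname{ran}W_1$ such that, for ordinary gradient descent and some $c>0$,*

$$
\sup_{N,\alpha}|\Delta^{W_0}_\alpha(B)|=o(B^{2j+1}),\qquad \Delta^{W_1}_{(1,1,1)/3}(B)=cB^{j+6}+O(B^{j+7}).
$$

*(c) For every $j\ge1$, there is a quadratic loss with $E_j$ retained and $K_{j+1}$ not retained, for which every profile with at most $j$ steps has zero response.*

In part (b), $j+6\le2j+1$. The smaller space therefore satisfies condition 2 of Theorem 1, and the larger space does not. Any containment would pass to the larger space. Hence no choice of a loss-dependent subspace makes that condition equivalent to a containment. With only $Wv=v$ assumed, such an equivalence exists exactly for $j\le4$.

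## 6 Certification with memory

The obstructions above come from using only the current gradient at each step. Let $A=(a_{ti})_{0\le i<t\le N}$ be a real array, with $\|A\|=\max_t\sum_i|a_{ti}|$. Replace (1) by

$$
u_t=B\sum_{i<t}a_{ti}\,\phi(\|G(u_i)\|^2)G(u_i),\qquad
\bar u_t=B\sum_{i<t}a_{ti}\,\phi(\|WG(\bar u_i)\|^2)WG(\bar u_i).\tag{7}
$$

Profiles are the case $a_{ti}=\alpha_i$. Momentum methods and explicit Runge–Kutta methods also have this form. The observation is still one terminal difference, $\Delta_A(B)=F(\bar u_N)-F(u_N)$.

**Theorem 3** (One execution for all derivative words)**.** *For every $j\ge1$ there is an array $A_j$, depending only on $j$, such that for every $F\in C^{j+1}$ and every gain with $\vartheta\ge0$,*

$$
\Delta_{A_j}(B)=o(B^{2j+1})\iff E_{j+1}\subseteq\operatorname{ran}W\iff\sup_{\|A\|\le1}|\Delta_A(B)|=o(B^{2j+1}).
$$

*More precisely, if $1\le k\le j$ and $E_k$ is retained, then*

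$$
\lim_{B\downarrow0}\frac{\Delta_{A_j}(B)}{\mu B^{2k+1}}\ \ge\ \sum_{|\tau|=k+1}\|Pw_\tau\|^2,\tag{8}
$$

*with equality when $\vartheta=0$. A second array has the same properties for $\vartheta\le0$.*

The order of this single response identifies the first omitted layer, and its leading coefficient cannot cancel. The number of gradient evaluations per program is the number of rooted trees with at most $2j+1$ vertices. Appendix D constructs the array.

## 7 Conclusion and Future Directions

Step profiles certify the reachable spaces, and one schedule serves every order and every gain. With no prior containment beyond the initial gradient, the equivalence holds through order nine and no further. Memory restores it at all orders for the full word spaces.

All results here concern orders of vanishing. We have not bounded the conditioning of the designs at a fixed budget. We also have not determined the least number of profiles at order seven and above, or the least exponent in Proposition 2.

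## References

J. Ablinger and C. Schneider. Algebraic independence of sequences generated by (cyclotomic) harmonic sums. arXiv:1510.03692, 2015.

Anonymous. Finite-step adaptation decisions: Loss responses and retained directions. Manuscript under review, 2026.

J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83:495–530, 1981.

J. C. Butcher. An algebraic theory of integration methods. *Mathematics of Computation*, 26:79–106, 1972.

K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis*, 14:735–743, 1977.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

H. Hermes. Nilpotent and high-order approximations of vector field systems. *SIAM Review*, 33:238–264, 1991.

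M. Hirose, H. Murahara, and S. Saito. A determinant formula for multiple harmonic sums and their linear independence. arXiv:2610.27767, 2026.

M. E. Hoffman. Rooted trees and symmetric functions: Zhao's homomorphism and the commutative hexagon. arXiv:0812.2419, 2008.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

J. M. Sanz-Serna and L. Abia. Order conditions for canonical Runge–Kutta schemes. *SIAM Journal on Numerical Analysis*, 28:1081–1096, 1991.

V. N. Sorokin. A transcendence measure for $\pi^2$. *Sbornik: Mathematics*, 187:1819–1852, 1996.

J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. In *ICML*, 2024.

W. Zhao. A family of invariants of rooted forests. *Journal of Pure and Applied Algebra*, 186:311–327, 2004.

# Appendix

Appendix A computes the limiting response of any array. Appendix B treats profiles. Appendices C and D prove Theorems 2 and 3.

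## A The limiting response

Fix $j\ge1$ and $F\in C^{j+1}$, and assume that $E_j$ is retained. Put $E_0=\{0\}$. For $k\le j$, let $\Pi_k$ be the orthogonal projector onto $E_k\cap E_{k-1}^\perp$. Let $\Pi_{j+1}$ project onto $E_j^\perp$. We call these ranges *layers*. Since $P=P\Pi_{j+1}=\Pi_{j+1}P$, the projector $W$ commutes with every $\Pi_k$. Define

$$
p(\xi)=v+\sum_{n=1}^j\frac1{n!}\sum_{\substack{k_1+\dots+k_n\le j\\k_i\ge1}}\Pi_{1+k_1+\dots+k_n}D^nG(0)[\Pi_{k_1}\xi,\dots,\Pi_{k_n}\xi].\tag{9}
$$

This polynomial is triangular: $\Pi_1p=v$, and $\Pi_kp$ depends only on layers below $k$. Hence $Dp(\xi)^\top$ maps layer $k$ into $E_{k-1}$. In particular, it annihilates $v$ and has range in $E_j$.

For $z=(\xi,\eta,\zeta)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, define a field $V(z)=(p,\delta,q)$ by $p=p(\xi)$ and

$$
\delta=Dp(\xi)^\top\eta+Pp,\qquad q=\langle p+Wp,\delta\rangle=2\langle p,\delta\rangle-\|Pp\|^2.\tag{10}
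$$

The last equality uses $P\delta=Pp$. For an array $A$, put

$$
z_t=(\xi_t,\eta_t,\zeta_t)=\sum_{i<t}a_{ti}V(z_i),\qquad R(A)=\langle p(\xi_N),\eta_N\rangle-\frac\vartheta2\zeta_N.\tag{11}
$$

The states $z_t$ do not depend on the gain.

**Lemma 1** (Uniform limiting response)**.** *For every $\Lambda>0$, uniformly over all $N$ and all arrays with $\|A\|\le\Lambda$,*

$$
\Delta_A(B)=\mu B^{2j+1}\{R(A)+o(1)\},\qquad PG(u_t)=B^j\{Pp(\xi_t)+o(1)\}.
$$

*Proof.* **Rescaled field.** For $0<B\le1$, put

$$
S=\sum_{k=1}^{j+1}B^{k-1}\Pi_k,\qquad G_B(\xi)=S^{-1}G(BS\xi).
$$

Then $\|S\|\le1$, $\|S^{-1}\|\le B^{-j}$ and $SP=B^jP$. We claim that $G_B\to p$ in $C^1$ on bounded sets.

Expand $G$ to degree $j$. The remainder is $o(\|x\|^j)$ and its derivative is $o(\|x\|^{j-1})$. It therefore contributes $o(1)$ to both $G_B$ and $DG_B$. The constant term contributes $v$. Every other term has the form

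$$
\frac1{n!}B^sS^{-1}D^nG(0)[\Pi_{k_1}\xi,\dots,\Pi_{k_n}\xi],\qquad s=k_1+\dots+k_n.
$$

If $s>j$, then $B^sS^{-1}\to0$. If $s=j$, then $B^sS^{-1}\to\Pi_{j+1}$. If $s<j$, the contraction lies in $E_{s+1}$ by (2), and $B^sS^{-1}\to\Pi_{s+1}$ on that space. This proves the claim.

**Rescaled states.** Write $u_t=BS\xi^B_t$ and $\bar u_t=BS\bar\xi^B_t$. Let $\phi_t,\bar\phi_t$ be the two gain values in (7). Then

$$
\xi_t^B=\sum_{i<t}a_{ti}\phi_iG_B(\xi_i^B),\qquad\bar\xi_t^B=\sum_{i<t}a_{ti}\bar\phi_iWG_B(\bar\xi_i^B).
$$

Define radii recursively by

$$
r_k=2\Lambda\big(1+\sup\{\|\Pi_kp(\xi)\|:\|\Pi_l\xi\|\le r_l\text{ for }l<k\}\big).
$$

Let $\Omega$ be the bounded convex set where $\|\Pi_k\xi\|\le r_k$ for all $k$. For small $B$, we have $\|G_B-p\|\le1$ on $\Omega$. Both gains are $1+o(1)$ on $BS\Omega$. Induction on $t$ thus keeps $\xi_t^B,\bar\xi_t^B,\xi_t$ in $\Omega$.

Triangularity and induction on $k\le j$ now give

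$$
\max_t\|\Pi_k(\xi_t^B-\xi_t)\|+\max_t\|\Pi_k(\bar\xi_t^B-\xi_t)\|=o(1).
$$

The polynomial $p$ does not depend on the last layer. Put $p_t=p(\xi_t)$. On the segment from $\bar\xi_t^B$ to $\xi_t^B$, it follows that

$$
G_B=p_t+o(1),\qquad DG_B=Dp(\xi_t)+o(1).\tag{12}
$$

These estimates are uniform in $A$ and $t$. The identity $PG(u_t)=B^jPG_B(\xi_t^B)$ gives the second assertion.

**Rescaled errors.** Set

$$
\eta_t^B=B^{-2j-1}S(u_t-\bar u_t),\qquad\delta_t^B=B^{-2j}S\{G(u_t)-WG(\bar u_t)\}.
$$

The matrix $DG$ is symmetric, so $DG_B^\top=BS\,DG\,S^{-1}$. Write the difference in braces as $G(u_t)-G(\bar u_t)+PG(\bar u_t)$. Integrating $DG$ along the segment and using (12) gives

$$
\delta_t^B=\{Dp(\xi_t)^\top+o(1)\}\eta_t^B+Pp_t+o(1).
$$

The squared gradient norms differ by exactly

$$
\|G(u_t)\|^2-\|WG(\bar u_t)\|^2=B^{2j}\langle G_B(\xi_t^B)+WG_B(\bar\xi_t^B),\delta_t^B\rangle.
$$

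By the mean value theorem, $\phi_t-\bar\phi_t$ equals this difference times $-\vartheta/2+o(1)$. Also $SWG(\bar u_t)=v+o(1)$. Subtracting the programs therefore yields

$$
\eta_t^B=\sum_{i<t}a_{ti}\{\phi_i\delta_i^B+B^{-2j}(\phi_i-\bar\phi_i)SWG(\bar u_i)\}
=\sum_{i<t}a_{ti}\{J_i+o(1)\}\delta_i^B,
$$

where $J_i=I-\frac\vartheta2v(p_i+Wp_i)^\top$.

On sequences with the maximum norm, this says $\eta^B=(\mathcal L+o(1))\eta^B+b+o(1)$, where

$$
(\mathcal Ly)_t=\sum_{i<t}a_{ti}J_iDp(\xi_i)^\top y_i,\qquad b_t=\sum_{i<t}a_{ti}J_iPp_i.
$$

Both $\mathcal L$ and $b$ are bounded uniformly in $A$. Each $J_i$ preserves every $E_k$, and $Dp^\top$ lowers the layer. Hence $\mathcal L^{j+1}=0$, so $(I-\mathcal L)^{-1}$ is uniformly bounded. It follows that $\eta^B=(I-\mathcal L)^{-1}b+o(1)$.

Since $Dp^\top v=0$, the sequence $y_t=\eta_t-\frac\vartheta2\zeta_tv$ solves $y=\mathcal Ly+b$. Finally,

$$
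\Delta_A=\mu\int_0^1\langle G(\bar u_N+s(u_N-\bar u_N)),u_N-\bar u_N\rangle\,ds
=\mu B^{2j+1}\langle p_N+o(1),\eta_N^B\rangle.
$$

Substituting $\eta_N^B=y_N+o(1)$ and $\langle p_N,v\rangle=1$ proves the first assertion. ∎

## B Reachable directions and profile tests

### B.1 The reachable vectors

For a composition $I=(i_1,\dots,i_m)$, let

$$
M_I(h)=\sum_{t_1<\dots<t_m}h_{t_1}^{i_1}\cdots h_{t_m}^{i_m},\qquad M_\emptyset=1.
$$

Consider a family of polynomials of bounded degree, one for each number of steps. Suppose that deleting a zero step does not change the value. The coefficient of a monomial then depends only on its ordered list of positive exponents. Such a family is therefore a fixed linear combination of the $M_I$. In particular, for $F\in C^{j+1}$,

$$
G(\Phi(h))=\sum_{|I|\le j}M_I(h)g_I+o(\|h\|^j).\tag{13}
$$

By (2) and induction on $n$, the degree-$n$ coefficients of $\Phi$ lie in $E_n$, and those of $G\circ\Phi$ lie in $E_{n+1}$. Thus $K_k\subseteq E_k$.

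Through degree three, the state is

$$
\Phi=M_1v+M_{11}Qv+M_{111}Q^2v+\tfrac12(M_{21}+2M_{111})T[v,v].
$$

Substitute this in $G$, using $M_1^2=M_2+2M_{11}$, $M_1M_{11}=M_{21}+M_{12}+3M_{111}$ and $M_1^3=M_3+3M_{21}+3M_{12}+6M_{111}$. We obtain

$$
\begin{aligned}
g_1&=Qv,\qquad g_2=\tfrac12T[v,v],\qquad g_{11}=Q^2v+T[v,v],\\
g_3&=\tfrac16U[v,v,v],\qquad g_{12}=T[v,Qv]+\tfrac12U[v,v,v],\\
g_{21}&=\tfrac12QT[v,v]+T[v,Qv]+\tfrac12U[v,v,v],\\
g_{111}&=Q^3v+QT[v,v]+3T[v,Qv]+U[v,v,v].
\end{aligned}
$$

These relations are triangular in the words with at most four vertices. Hence $K_k=E_k$ for $k\le4$.

### B.2 Two interpolation sets

**Lemma 2** (Simplex lattice)**.** *Let $n\ge1$. A homogeneous polynomial of degree at most $n$ that vanishes on $\{k\in\mathbb Z_{\ge0}^N:\sum_i k_i=n\}$ is zero.*

*Proof.* The polynomial $\prod_i\binom{h_i}{k_i}$ equals one at $k$ and zero at the other lattice points. There are $\binom{n+N-1}{N-1}$ such polynomials. This is the dimension of the polynomials of degree at most $n$ on the hyperplane $\sum_i h_i=n$, so they form a basis. The given polynomial thus vanishes on that hyperplane. By homogeneity it is zero. ∎

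**Lemma 3** (Harmonic prefixes; cf. Hirose et al., 2026)**.** *Let $H_0$ be the empty list. If $\sum_{|I|\le n}c_IM_I(H_N)=0$ for $0\le N<2^n$, then every $c_I$ is zero.*

*Proof.* We use repeated differentiation, as in Padé approximation of polylogarithms (Sorokin, 1996). Put $L_I(x)=(1-x)\sum_{N\ge0}M_I(H_N)x^N$. Then $L_\emptyset=1$ and $L_{(J,k)}=\sum_{N\ge1}N^{-k}M_J(H_{N-1})x^N$. Hence

$$
L_{(J,k)}'=\frac{L_{(J,k-1)}}x\quad(k\ge2),\qquad L_{(J,1)}'=\frac{L_J}{1-x}.
$$

Regard $f=\sum_Ic_I(x)L_I$, with rational coefficients, as a formal sum differentiated by these rules.

First, a formal sum with $f'=0$ is a constant. Otherwise the largest size present is some $k\ge1$. The coefficients of size $k$ must be constants. For $|J|=k-1$, the coefficient of $L_J$ in $f'$ has the form $c_J'+a/x+b/(1-x)$. Every coefficient of size $k$ occurs as $a$ or $b$ for some $J$. The derivative of a rational function has no residues, so $a=b=0$. This is a contradiction. It follows that a formal sum with $f^{(m)}=0$ is a polynomial of degree below $m$.

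We now prove the following claim for all $m\ge1$, by induction on $n$. If $f$ has sizes at most $n$, polynomial coefficients of degree below $m$, and power series $O(x^{m2^n})$, then all its coefficients vanish.

The case $n=0$ is immediate. For $r\ge1$, the derivative $L_I^{(r)}$ is a linear combination of terms $x^{-a}(1-x)^{-b}L_J$ with $a,b\ge0$, $a+b=r$ and $|J|<|I|$. Also $c_I^{(m)}=0$ and $\deg c_I^{(m-r)}<r$. By Leibniz's rule, $x^m(1-x)^mf^{(m)}$ has sizes at most $n-1$ and polynomial coefficients of degree below $2m$. Its power series is still $O(x^{m2^n})$. By induction it is formally zero. Thus $f$ is a polynomial of degree below $m$, and its order of vanishing forces $f=0$.

The lemma is the case $m=1$. ∎

### B.3 Proof of Theorem 1

First assume that $E_j$ is retained. For profiles, (11) becomes $z_{t+1}=z_t+\alpha_tV(z_t)$. Thus $R$ is a polynomial in the steps and is unchanged by deleting a zero step. It is homogeneous of degree $2j+1$, because $\Delta_{\lambda\alpha}(B)=\Delta_\alpha(\lambda B)$. Comparing (13) with Lemma 1 for $\phi\equiv1$ gives

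$$
\rho_t:=Pp(\xi_t)=\sum_{|I|=j}M_I(\alpha_0,\dots,\alpha_{t-1})\,Pg_I.\tag{14}
$$

If $K_{j+1}$ is retained, every $\rho_t$ vanishes. Then (10) gives $\eta_t=0$ and $\zeta_t=0$, so $R=0$. The uniformity in Lemma 1 proves condition 2. Conditions 3 and 4 follow from condition 2.

Conversely, assume condition 3 or 4. Under condition 3, Lemma 3 shows that $R$ vanishes for every number of steps. Under condition 4, pad the profiles with zeros and apply Lemma 2 with $n=2j+1$ and $N=j+1$. In both cases, $R$ vanishes identically on runs with at most $j+1$ steps.

Suppose that $K_{j+1}$ is not retained. Since $K_j\subseteq E_j$, some $Pg_I$ with $|I|=j$ is nonzero. This composition has at most $j$ parts. The least $m$ with $\rho_m\not\equiv0$ therefore satisfies $1\le m\le j$.

Consider a run $(h,s,t)$ with $h\in\mathbb R^{m-1}$. Minimality of $m$ gives $\eta_m=0$ and $\zeta_m=0$. The last step gives

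$$
\eta_{m+1}=t\rho_m,\qquad\zeta_{m+1}=t\|\rho_m\|^2.
$$

Substitution in (11) proves (6).

Fix $h$ with $\rho_m(h,\cdot)\not\equiv0$. Since $\rho_m(h,0)=\rho_{m-1}(h)=0$, we have

$$
\rho_m(h,s)=cs^k+O(s^{k+1}),\qquad c\ne0,\quad k\ge1.
$$

The gain term in (6) is divisible by $s^{2k}$, so it contributes nothing to the coefficient of $s^k$. Deleting a zero step gives $\rho_{m+1}(h,0,t)=\rho_m(h,t)$. Hence

$$
[s^k]R(h,s,t)=t\langle c,\rho_m(h,t)\rangle=\|c\|^2t^{k+1}+O(t^{k+2}).
$$

This contradicts $R\equiv0$. The four conditions are therefore equivalent when $E_j$ is retained.

Now let $j\le4$ and assume only $Wv=v$. Condition 1 retains $K_j=E_j$, so it implies the other conditions. Condition 2 still implies conditions 3 and 4. Assume one of these two, and suppose that $E_i$ is retained for some $i\le j$. The limiting polynomial at level $i$ has degree $2i+1\le2j+1$ and vanishes on the same design. The argument above shows that $K_{i+1}$ is retained. This space equals $E_{i+1}$ when $i\le3$. Starting from $E_1=\operatorname{span}\{v\}$, induction gives condition 1. ∎

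### B.4 Proof of Proposition 1

If $E_3$ is retained, Theorem 1 gives the stated order. For the converse, use the unnormalized steps $(1,1,8,40)$. The prefix values of $M_1$ and $M_{11}$ are

$$
(s_t)=(0,1,2,10,50),\qquad(b_t)=(0,0,1,17,417).
$$

At level $j=1$, we have $\rho_t=s_tPQv$ and $P\eta_t=b_tPQv$. The required sums are $\sum_t\alpha_tb_t=688$ and $\sum_t\alpha_ts_t^2=4033$. Equation (11) gives

$$
R=\{688+50\cdot417-\tfrac\vartheta2(2\cdot688+4033)\}\|PQv\|^2\ge5311\,\|PQv\|^2.
$$

Thus $\Delta_\alpha=o(B^5)$ forces $E_2$ to be retained.

At level $j=2$, put $X=PQ^2v$ and $Y=\frac12PT[v,v]$. Then $\rho_t=b_tX+s_t^2Y$. Set $y_t=\Pi_3\eta_t$, $m_t=\langle\Pi_2Qv,\eta_t\rangle$ and $n_t=\langle v,\eta_t\rangle$. Equations (9)–(11) become

$$
\begin{gathered}
y_{t+1}=y_t+\alpha_t\rho_t,\qquad m_{t+1}=m_t+\alpha_t\langle X,y_t\rangle,\qquad n_{t+1}=n_t+\alpha_t(m_t+2s_t\langle Y,y_t\rangle),\\
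\zeta_4=2n_4+\sum_{t<4}\alpha_t(2s_t\langle X,y_t\rangle+\|\rho_t\|^2),\qquad R=n_4+50m_4+\langle\rho_4,y_4\rangle-\tfrac\vartheta2\zeta_4.
\end{gathered}
$$

With $Z=X+6Y$, the vectors are

$$
(\rho_1,\dots,\rho_4)=(Y,\ Z-2Y,\ 17Z-2Y,\ 417Z-2Y),\qquad(y_2,y_3,y_4)=(Y,\ 8Z-15Y,\ 688Z-95Y).
$$

The quadratic forms have the following coefficients.

| Form | $\lVert Z\rVert^2$ | $\langle Z,Y\rangle$ | $\lVert Y\rVert^2$ |
|---|---:|---:|---:|
| $m_4$ | 320 | −2512 | 3552 |
| $n_4$ | 0 | 6720 | −13888 |
| $\langle\rho_4,y_4\rangle$ | 286896 | −40991 | 190 |
| $\zeta_4$ | 17968 | −39680 | 44225 |
| $R$ at $\vartheta=6$ | 248992 | −40831 | 31227 |

The last two rows have positive diagonal entries and negative discriminants. Both forms are positive definite. Since $R=R|_{\vartheta=6}+(3-\vartheta/2)\zeta_4$, the same holds for $R$ whenever $\vartheta\le6$. Hence $R=0$ forces $X=Y=0$, and $E_3$ is retained. ∎

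### B.5 Proof of Proposition 2

Treat $h_t=B\alpha_t$ as free real variables. The response is smooth in $h$ and is unchanged by deleting a zero step. Apply Lemma 3 to each homogeneous Taylor term of degree at most $n$. All these terms vanish, so the first derivatives of the response are $O(\|h\|^n)$.

Put $\psi(s)=s\phi(s)$. Differentiating a run of $m+1$ steps in its last step, at step size zero, gives

$$
\psi(\|G(u_m)\|^2)-\psi(\|WG(\bar u_m)\|^2)=O(\|h\|^n).
$$

Here $\psi'(1)=1-\vartheta/2\ne0$. Consequently

$$
\|PG(u_m)\|^2=O(\|h\|^n+\|u_m-\bar u_m\|).
$$

Subtracting the programs and using local Lipschitz continuity gives

$$
\|u_m-\bar u_m\|=O\big(\max_{t<m}\|PG(u_t)\|\big).\tag{15}
$$

Since $PG(u_0)=0$, induction yields $PG(u_m)=O(\|h\|^{n/2^m})$. In particular, $PG(u_j)=o(\|h\|^j)$.

Now $u_j=\Phi(\tilde h)$, where $\tilde h_t=h_t\phi(\|G(u_t)\|^2)$. The map $h\mapsto\tilde h$ fixes zero and has identity derivative there. Hence $PG(\Phi(\tilde h))=o(\|\tilde h\|^j)$ near zero in $\mathbb R^j$. By (13), $Pg_I=0$ for all $|I|\le j$.

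Conversely, suppose that every $K_k$ is retained. By (13), each $PG(u_t)$ vanishes to infinite order. By (15), so does each response. ∎

## C Proof of Theorem 2

### C.1 A word hidden from every profile

Use the loss (3). It is strongly convex near the starting point when $\kappa$ is large. By (4), the omitted gradient is zero at every iterate, whatever step sizes the gain produces. The programs therefore coincide.

Write $\chi=(s,x,y)$, and let $f$ be the $\chi$-component of $-\nabla F$ at $a=0$:

$$
f=(1+\langle x,O'(s)y\rangle-\kappa s,\ \ O(s)y-\kappa x,\ \ O(s)^\top x-\kappa y).
$$

We have $O(0)=I$, $O'(0)e_1=2e_2$ and $O'(0)^\top e_3=0$. At the starting point, $f=(1,e_1-\kappa e_3,e_3-\kappa e_1)$. The $x$- and $y$-components of $Df\,f$ are

$$
2e_2+(1+\kappa^2)e_3-2\kappa e_1,\qquad(1+\kappa^2)e_1-2\kappa e_3.
$$

Their squared norms differ by $4$. Hence

$$
D^2\beta[Df\,f,Df\,f]=8.\tag{16}
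$$

The $a$-component of $T[Qv,Qv]\in E_5$ is thus $8/\mu^5\ne0$. This proves (a).

### C.2 A larger retained space with a larger response

Set $\kappa=0$ and $F_0(\chi)=-s-\langle x,O(s)y\rangle$. Add a coordinate $b$, starting at zero, and take

$$
F(\chi,a,b)=F_0(\chi)-a\beta-bs^{j+1}.
$$

Let $W_0$ retain $\{a=b=0\}$ and let $W_1$ retain $\{a+b=0\}$.

The full program keeps $a=\beta=0$, because (4) does not involve the update of $s$. Its gradients and the responses for $W_0$ are therefore those of $F_0-bs^{j+1}$. That loss has the same derivatives as $F_0$ through order $j+1$ at the starting point. Its space $E_{j+1}$ is thus retained by $W_0$. This gives $K_{j+1}\subseteq\operatorname{ran}W_0$, and Theorem 1 gives the uniform $o(B^{2j+1})$ bound.

For $W_1$, take three steps of size $h=B/(3\mu)$. Let $\chi_t$ be the gradient iterates of $F_0$, and put $f_t=f(\chi_t)$. The restricted program has $(a,b)=(\omega,-\omega)$ with

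$$
\omega^+=\omega+\tfrac h2(\beta-s^{j+1}).
$$

After one step, $s=h$ and $a=b=0$ in both programs. After two steps, both have $\chi=\chi_2$. The full program has $(a,b)=(0,h^{j+2})$, and the restricted program has $\omega=-h^{j+2}/2$. After three steps, their $\chi$-components are respectively

$$
\chi_3+O(h^{2j+3}),\qquad\chi_3-\tfrac12h^{j+3}\nabla\beta(\chi_2)+O(h^{2j+3}).
$$

At both endpoints, $a\beta+bs^{j+1}=O(h^{2j+3})$. Therefore

$$
\Delta^{W_1}=\tfrac12h^{j+3}\langle f_3,\nabla\beta(\chi_2)\rangle+O(h^{2j+3}).
$$

By (4), $\beta(\chi_t+\lambda f_t)=0$ for all $\lambda$. Hence $\langle\nabla\beta(\chi_t),f_t\rangle=0$ and $D^2\beta[f_t,f_t]=0$. Using $\chi_2=\chi_3-hf_2$ and (16), we obtain

$$
\langle f_3,\nabla\beta(\chi_2)\rangle=-hD^2\beta[f_3,f_2]=\tfrac h2D^2\beta[f_3-f_2,f_3-f_2]=4h^3+O(h^4).
$$

Since $2j+3\ge j+7$, the response is $2h^{j+6}+O(h^{j+7})$. This proves (b).

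### C.3 The required run length

Use a chain quadratic, as in Nesterov (2004):

$$
F(x)=-x_1-\sum_{i=1}^jx_ix_{i+1},\qquad x\in\mathbb R^{j+1}.
$$

Omit the last coordinate. Then $E_j=\operatorname{span}\{e_1,\dots,e_j\}$ is retained. For $t<j$, induction gives $G(u_t)\in\operatorname{span}\{e_1,\dots,e_{t+1}\}$. The programs thus agree for $j$ steps. However, $g_{(1,\dots,1)}=Q^je_1\in K_{j+1}$ has last coordinate one. This proves (c). ∎

## D Construction of the execution with memory

### D.1 Realizing tree weights

A *weight* is a real function $c$ on the rooted trees with at most $2j+1$ vertices. Define $c'(\bullet)=1$. If $\tau$ has distinct branches $\tau_l$ with multiplicities $m_l$, define

$$
c'(\tau)=\prod_l\frac{c(\tau_l)^{m_l}}{m_l!}.
$$

The values $c'(\tau)$ with $|\tau|\le n$ are multiples of distinct monomials in the values of $c$ on trees with fewer than $n$ vertices. They are therefore linearly independent functions of those values.

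An array defines weights by $c_t=\sum_{i<t}a_{ti}c_i'$. Every weight equals $c_N$ for some array. This is Butcher's realization theorem, and we include a proof.

Row $t$ can make $c_t$ any member of $\mathcal S_t=\operatorname{span}\{c_0',\dots,c_{t-1}'\}$. Suppose that $\mathcal S_t$ is closed under $c\mapsto c'$. By linear independence and induction on $n$, it then realizes all values on trees with at most $n$ vertices. Hence it is the whole weight space. Otherwise choose $c_t\in\mathcal S_t$ with $c_t'\notin\mathcal S_t$, which raises the dimension by one. The whole space is reached when $t$ equals the number of trees. A final row gives the prescribed weight.

### D.2 The response of a weight

Fix $1\le k\le j$ and assume that $E_k$ is retained. Use the field $V$ of Appendix A at level $k$. Its words are

$$
V_\bullet=V(0),\qquad V_{[\tau_1,\dots,\tau_n]}=D^nV(0)[V_{\tau_1},\dots,V_{\tau_n}],\qquad V_\tau=(p_\tau,\eta_\tau,\zeta_\tau).
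$$

Assign degree $l$ to $\Pi_l\xi$, degree $2k+2-l$ to $\Pi_l\eta$, and degree $2k+1$ to $\zeta$. By (9) and (10), a component of $V$ of degree $n$ is a weighted homogeneous polynomial of degree $n-1$. Induction shows that $V_\tau$ has only components of degree $|\tau|$. In particular, $V_\tau=0$ for $|\tau|>2k+1$, and $\eta_\tau=0$ for $|\tau|\le k$.

For $|\tau|\le k+1$, induction also gives $p_\tau=\Pi_{|\tau|}w_\tau$. Indeed, by (2), replacing the branch words by their top layers changes $w_\tau$ by an element of $E_{|\tau|-1}$.

Taylor's formula for the polynomial $V$ gives

$$
z=\sum_\tau c(\tau)V_\tau\quad\Longrightarrow\quad V(z)=\sum_\tau c'(\tau)V_\tau.\tag{17}
$$

Hence the terminal state in (11) is $z_N=\sum_\tau c_N(\tau)V_\tau$.

Write $\sigma\star\tau$ for the unrooted tree obtained by joining two roots with an edge. A tree has at most one edge that divides its vertices into equal halves.

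**Lemma 4** (Pairing across the central edge)**.** *If $|\tau|\ge k+1$ and $\sigma\star\tau=\nu\star\nu'$ with $|\nu|=|\nu'|=k+1$, then*

$$
\langle p_\sigma,\eta_\tau\rangle=\langle Pw_\nu,Pw_{\nu'}\rangle.
$$

*In all other cases the pairing is zero.*

*Proof.* By the grading, we may assume that $|\sigma|+|\tau|=2k+2$ and $|\tau|\ge k+1$. Let $\tau=[\tau_1,\dots,\tau_n]$. Let $\sigma_i$ be $\tau$ with the branch $\tau_i$ replaced by $\sigma$. Differentiating $\delta$ in (10) gives

$$
\langle p_\sigma,\eta_\tau\rangle=\langle p_\sigma,Pp_\tau\rangle+\sum_i\langle p_{\sigma_i},\eta_{\tau_i}\rangle.
$$

If $|\tau|=k+1$, only the first term survives. It equals $\langle Pw_\sigma,Pw_\tau\rangle$.

If $|\tau|>k+1$, the first term is zero. At most one $\tau_i$ has more than $k$ vertices. If one does, use induction on $|\tau|$ and the identity $\sigma_i\star\tau_i=\sigma\star\tau$. If none does, the sum is zero. In that case every branch of $\sigma\star\tau$ at the root of $\tau$ has at most $k$ vertices, so no edge halves the tree. ∎

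Call an expression a *universal form* if it equals

$$
\sum_{|\nu|=|\nu'|=k+1}\gamma_{\nu\nu'}\langle Pw_\nu,Pw_{\nu'}\rangle
$$

for a symmetric matrix $\gamma$ that does not depend on the loss, projector, dimension or gain. For $z$ as in (17), Lemma 4 shows that $\langle p,\eta\rangle$ and $\langle p,\delta\rangle$ are universal forms. So is $q=2\langle p,\delta\rangle-\|Pp\|^2$, because

$$
Pp=\sum_{|\nu|=k+1}c'(\nu)Pw_\nu.\tag{18}
$$

Let $b$ be the restriction of $c_N$ to trees with exactly $2k+1$ vertices. By the grading,

$$
R=C+\ell(b)-\frac\vartheta2\zeta(b),\qquad\ell(b)=\sum_\tau b(\tau)\langle v,\eta_\tau\rangle,\qquad\zeta(b)=\sum_\tau b(\tau)\zeta_\tau.\tag{19}
$$

Here $C$ is a universal form determined by the values of $c_N$ on smaller trees. Values on larger trees do not enter. We need three facts about (19).

First, $\ell(b)$ ranges over all universal forms. Given $\nu,\nu'$, remove a leaf from $\nu\star\nu'$ and root the remainder at the neighbor of that leaf. The resulting tree $\tau$ has $2k+1$ vertices and satisfies $\bullet\star\tau=\nu\star\nu'$. Lemma 4 gives $\langle v,\eta_\tau\rangle=\langle Pw_\nu,Pw_{\nu'}\rangle$.

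Second, $\zeta(b)$ is a universal form. For a weight $c$, let $b_c$ be the restriction of $c'$ to trees with $2k+1$ vertices. By (17),

$$
\ell(b_c)=\langle v,\delta(z)\rangle,\qquad\zeta(b_c)=q(z).
$$

The form $q(z)$ is universal, and the vectors $b_c$ span all choices of $b$ by Section D.1.

Third, there is a $b_*$ with $\ell(b_*)=0$ for which $\zeta(b_*)$ has a positive-definite matrix. Take $c$ supported on trees with at most $k$ vertices. Then $\eta=0$ and $\delta=Pp$, so (18) gives

$$
\ell(b_c)=0,\qquad\zeta(b_c)=\Big\|\sum_{|\nu|=k+1}c'(\nu)Pw_\nu\Big\|^2.
$$

Choose finitely many such $c$ whose coefficient vectors $(c'(\nu))_\nu$ span the whole coefficient space. The sum of their $b_c$ is the required $b_*$.

### D.3 Proof of Theorem 3

Give weight one to $\bullet$ and weight zero to every tree with an even number of vertices. For $k=1,\dots,j$ in turn, choose the weights $b$ on trees with $2k+1$ vertices as follows. By the first fact, there is a $b_0$ with

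$$
C+\ell(b_0)=\sum_{|\nu|=k+1}\|Pw_\nu\|^2.
$$

Put $b=b_0-\lambda b_*$. This leaves $\ell$ unchanged. By the second and third facts, $\zeta(b)$ has a negative-definite matrix for large $\lambda$. Later choices do not affect level $k$. All choices depend only on $j$.

Realize the resulting weight by an array $A_j$, using Section D.1. For $\vartheta\ge0$, Lemma 1 and (19) give (8), with equality at $\vartheta=0$. The choice $b=b_0+\lambda b_*$ gives the array for $\vartheta\le0$.

If $\Delta_{A_j}=o(B^{2j+1})$, apply (8) for $k=1,\dots,j$. This retains $E_2,\dots,E_{j+1}$ in succession. If $E_{j+1}$ is retained, every universal form at level $j$ is zero. Then $R(A)=0$ for every array, and Lemma 1 gives the uniform bound. That bound includes $A_j$ after a rescaling of $B$. ∎
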